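# THE MEMORY NEEDED BY DETERMINISTIC NON-RECALLING STRATEGIES FOR BANDIT PROBLEMS WITH BETA PRIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ trials with infinitely many Bernoulli arms whose success probabilities are independent $beta(a,b)$ variables. The player is a deterministic automaton with $M$ states and no external clock. It holds one arm at a time and may be designed for the given $n$, $a$ and $b$. For $b\ge1$, the optimal order $n^{b/(b+1)}$ of the expected number of failures becomes attainable at the sharp threshold
$$M\sim \frac{3(\lfloor b\rfloor+1-b)}{b+1}\log_3 n .$$
At each fixed fraction of this threshold we find the best order when $b$ is an integer, and the best exponent otherwise. For $b<1$, order $n^{(1-b)/(1+b)}$ states are needed, and we find the best order for every $M\ge2$. Finally, such automata can attain the Bayes risk with its exact constant if and only if $M/\log n\to\infty$ when $b\ge1$, and $M/n^{(1-b)/(1+b)}\to\infty$ when $b<1$.

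*Key words and phrases:* Bandit problems, infinitely many arms, finite memory, deterministic automata, $k$-failure strategy, non-recalling $m$-run strategy, spanning forests.

## 1. Introduction

Suppose that a player makes $n$ trials with an unlimited supply of Bernoulli arms and wants as few failures as possible. The success probabilities of the arms are independent with a $beta(a,b)$ distribution. Write $\beta(a,b)$ for the beta function. The least expected number of failures over all strategies is asymptotic to
$$\rho_n=n\zeta,\qquad \zeta=\left(\frac{b(b+1)\beta(a,b)}{n}\right)^{1/(b+1)}. \tag{1.1}$$
Berry *et al.* (1997) proved the lower bound for the uniform prior. The general result is due to Bonald and Proutière (2013); see also Chan and Hu (2018).

Lin and Shiau (2000) compared several simple strategies under these priors. The $k$-failure strategy only has to count to $k$, but its failure rate does not tend to zero when $b>1$. The non-recalling $m$-run strategy has the optimal order, but it counts up to $m\asymp n^{1/(b+1)}$. The asymptotically optimal strategies of Bonald and Proutière and of Chan and Hu count at least as far. For a known prior and horizon, all of these strategies are deterministic and never return to an arm. This raises the question of how much a strategy of this kind has to remember in order to be good.

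Finite memory in bandit problems goes back to Robbins (1956). Cover and Hellman (1970) solved a long-run two-armed problem for randomized automata. For hypothesis testing, Hellman and Cover (1971) showed that deterministic automata can be much weaker than randomized ones, and Berg *et al.* (2020) bounded their error exponents. With infinitely many arms, Herschkorn *et al.* (1996) attained the best long-run average by non-recalling rules based on runs of failures. We know of no earlier determination of the number of states that a deterministic rule needs in order to approach (1.1).

This article gives that number for every beta prior. For the uniform prior the answer is as follows.

- With $M\sim c\log_3n$ states and $0<c<3/2$, the best order is $\sqrt{n\log n}$.
- With $c>3/2$, it is $\sqrt n$.
- The value $\sqrt{2n}\,(1+o(1))$ is attainable exactly when $M/\log n\to\infty$.

For general $b\ge1$ the threshold depends on the fractional part of $b$. For $b<1$, where good arms are more plentiful, the number of states needed is a power of $n$.

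Our strategies extract random digits from the lengths of success runs. Extracting randomness from observations is an idea of von Neumann (1951), and its use by automata is discussed in Berg *et al.* (2024). Replacing a long count by a rare event is the idea behind the counter of Morris (1978). Our lower bounds for $b\ge 1$ use spanning forests, as did Leighton and Rivest (1986) for finite-memory estimation. The sharp constant comes from combining these with a min–max theorem of Fulkerson (1974).

Section 2 contains the three theorems and their proofs. Section 3 evaluates the thresholds for particular priors.

## 2. Main results

Let $p$ be the success probability of an arm and let $q=1-p$. We write $E$ and $P$ for averages over the prior, and $E_q$ and $P_q$ when $q$ is given. Positive constants $c,C$ may change from line to line. They may depend on $a$, $b$ and other parameters held fixed, but not on $n$, $M$ or the strategy. The symbol $\asymp$ means equality up to such constants.

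The density of $q$ is $q^{b-1}(1-q)^{a-1}/\beta(a,b)$. Hence $nE(\zeta-q)^+\to1$, and $P(q\le y)\asymp y^b$ for $y\le1$. For all $y>0$,
$$E\min\{1,(y/q)^s\}\le Cy^b\quad(s>b),\qquad E[q\min\{1,(y/q)^s\}]\le Cy^{b+1}\quad(s>b+1). \tag{2.1}$$

An *$M$-state strategy* consists of at most $M$ states, an initial state and a fixed table. After each trial, the table uses the current state and the outcome to determine the next state and whether the arm is kept. An arm that is not kept is discarded for good and replaced by a new one. The table is deterministic and may depend on $n$, $a$ and $b$. For example, the $k$-failure strategy has $k$ states, and the non-recalling $m$-run strategy has $m+1$.

Let $D_n(M)$ be the least expected number of failures in $n$ trials among $M$-state strategies. It is nonincreasing in $M$, and it is at least $(1-o(1))\rho_n$ by (1.1).

We first reduce the problem to one arm. Suppose that an arm starts in state $i$, and let $\tau\le\infty$ be the number of times it would be played if there were no horizon. Put
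$$T_i(m,q)=E_q\min(\tau,m),\qquad T=T(q)=T_i(n,q).$$
The expected number of failures in the first $\min(\tau,m)$ plays is $qT_i(m,q)$. Note that $E[qT]\ge E[q]>0$.

**LEMMA 1.** *Let $\lambda$ be the minimum of $E[qT]/E[T]$ over all $M$-state strategies and starting states. Then $n\lambda/4\le D_n(M)\le2n\lambda$.*

**PROOF.** Take a minimizing table and state, and start every arm in that state. The values of $\min(\tau,n)$ for the arms begun within $n$ trials add up to at most $2n$. By Wald's identity, the expected number of these arms is at most $2n/E[T]$, and the upper bound follows.

For the lower bound, let $m=\lceil n/2\rceil$ and consider the arms begun in the first $m$ trials. The first $\min(\tau,m)$ plays of each take place within the horizon, and there are at least $m$ such plays in all. Since $T/2\le T_i(m,q)\le T$, we have $E[qT_i(m,q)]\ge(\lambda/2)E[T_i(m,q)]$ for every $i$. Summing over these arms gives at least $\lambda m/2$ expected failures. ∎

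In particular, for $y\le1$,
$$\text{if } T(q)\ge cn \text{ for all } q\le y,\quad\text{then}\quad D_n(M)\le Cy^{-b}E[qT]. \tag{2.2}$$
We shall also use the fact that a geometric variable with mean $\theta$, truncated at $n$, has mean at least $\min(\theta,n)/2$.

Our strategies are built from three parts. A *run* means a sequence of plays up to and including the next failure.

- A *window of length $W$* plays the arm until it fails or gives $W$ successes. It uses $W$ states.

- A *draw of order $\ell$* observes successive runs. It is lost as soon as the number of successes in a run is not congruent to 2 modulo 3. It is won if $\ell$ runs pass without a loss. It uses $3\ell$ states and has at most $3/2$ failures on average. The probability of winning is
$$\omega_\ell=\left(\frac{p^2}{1+p+p^2}\right)^\ell\in[\,p^{2\ell}3^{-\ell},\,3^{-\ell}\,].$$

- A *$(W,\ell)$-comparison* begins with a window of length $W$. A failure there gives the verdict *bad*. Otherwise a draw of order $\ell$ follows. A win gives the verdict *good*, and a loss restarts the comparison. This uses $W+3\ell$ states.

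The odds of bad to good in a comparison are $Y=(p^{-W}-1)/\omega_\ell$. Thus
$$Y\ge W3^\ell q,\qquad\text{and}\qquad Y\sim W3^\ell q\ \text{ uniformly as }(W+\ell)q\to0. \tag{2.3}$$
Each pass ends the comparison with probability at least $\max(1-p^W,\omega_\ell)$, and $1-p^W\ge Wq/(1+Wq)$. So the expected number of failures in a comparison is at most
$$\tfrac32\min\{1+1/(Wq),\ 1/\omega_\ell\}. \tag{2.4}$$

A draw turns $M$ states into a probability close to $3^{-M/3}$. The next lemma will show that no table can make use of a much smaller scale.

Represent the table by a directed graph on the states and one further vertex $0$. Each state has a success edge and a failure edge. An edge leads to $0$ if the arm is discarded, and to the next state otherwise. Let $U$ be a set of states such that from each of them some path leaves $U$. A *forest on $U$* is a choice of one edge out of each state of $U$ that contains no cycle or loop. Put $z=q/p$ and
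$$Z_U(z)=\sum_{\text{forests on }U}z^{\text{number of failure edges}},\qquad Z_\emptyset=1.$$

We use the matrix-forest theorem (Chaiken (1982)) for a Markov chain stopped on leaving $U$. Give each forest the product of the probabilities of its edges. Starting from $i$, the probability of exit at a vertex $v$ is the fraction of the total weight carried by forests in which $i$ leads to $v$. The expected number of visits to $j\in U$ is the weight of the forests on $U\setminus\{j\}$ in which $i$ leads to $j$, divided by the weight of all forests on $U$.

For our chain, exit probabilities therefore have the form $Q(z)/Z_U(z)$, and expected numbers of visits have the form $Q(z)/(pZ_U(z))$. Here $Q$ is a polynomial with nonnegative coefficients. For visits to $j$ starting from $j$, it is $Q=Z_{U\setminus\{j\}}$.

**LEMMA 2.** *Let $L=3^{M/3}$ and $q_1=1/(4ML)$, and let $\gamma z^d$ be the term of lowest degree in $Z_U$. Then $1\le\gamma\le L$, and*
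$$\gamma z^d\le Z_U(z)\le2\gamma z^d\qquad(q\le q_1).$$

**PROOF.** Merge all vertices outside $U$ into a root. Forests on $U$ become spanning trees directed towards the root. A *cut* is the set of all edges leaving some nonempty subset of $U$. Fulkerson (1974) proved that, for nonnegative integer edge lengths, the least length of such a tree equals the largest number of cuts, repetitions allowed, such that no edge lies in more cuts than its length.

Give success edges length 0 and failure edges length 1. We obtain $d$ disjoint cuts that consist of failure edges. Their sizes $m_1,\dots,m_d$ add up to at most $M$. Since $m\le3^{m/3}$ for every positive integer $m$, we have $m_1\cdots m_d\le L$.

A forest is determined by its failure edges, and it contains an edge from each cut. Hence at most $L\binom Mj$ forests have $d+j$ failure edges. This gives $\gamma\le L$ and
$$Z_U(z)\le z^d\left[\gamma+L\{(1+z)^M-1\}\right].$$
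If $q\le q_1$, then $z\le1/(2ML)$, so $L\{(1+z)^M-1\}\le2LMz\le1\le\gamma$. ∎

Suppose that $Q/Z_U=O(z^{-s})$ as $z\to0$ for some integer $s$. Then $z^{s-d}Q(z)$ is a polynomial with nonnegative coefficients. With $z'=q'/(1-q')$, Lemma 2 gives
$$\frac{z^sQ(z)}{Z_U(z)}\le2\,\frac{z'^sQ(z')}{Z_U(z')}\qquad(q\le q'\le q_1). \tag{2.5}$$

For $b\ge1$ put
$$r=\lfloor b\rfloor+1,\qquad\delta=b-\lfloor b\rfloor,\qquad\mu^*=\frac{1-\delta}{b+1}.$$

**THEOREM 1.** *Let $b\ge1$, and suppose that $M=M_n$ satisfies $M_n/(3\log_3n)\to\mu\in(0,\infty)$.*

(i) *If $\mu>\mu^*$, then $D_n(M)\asymp n^{b/(b+1)}$.*

(ii) *If $\mu<\mu^*$ and $b$ is an integer, then $D_n(M)\asymp(n\log n)^{b/(b+1)}$.*

(iii) *If $\mu<\mu^*$ and $b$ is not an integer, then $D_n(M)=n^{e(\mu)+o(1)}$, where*
$$e(\mu)=\min\left\{\frac{r-\mu}{r+1},\ \frac{b(1-\delta\mu)}{r}\right\}>\frac b{b+1}.$$

**PROOF.** The two expressions in $e(\mu)$ are decreasing in $\mu$. They equal $b/(b+1)$ at $\mu=\mu^*$ and $\mu=1/(b+1)$ respectively. This proves the inequality in (iii). From now on $n$ is large.

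*Lower bounds.* The lower bound in (i) follows from (1.1). So let $\mu<\mu^*$, and fix a table and a starting state. Define $q_*$ and $q_2$ by
$$z_*=\frac{q_*}{1-q_*}=(2nL)^{-1/(r+1)},\qquad q_2=8Mq_*.$$
We have $L=n^{\mu+o(1)}$ and $\mu<\mu^*\le1/r$. Hence $q_1/q_2$ exceeds a positive power of $n$.

Let $U_0$ be the set of states from which some path leads to $0$. For $j\in U_0$, let $\theta_j(q)$ be the expected number of visits to $j$, starting from $j$, before the arm is discarded. Lemma 2, applied to $U_0$ and $U_0\setminus\{j\}$, gives
$$\tfrac12\gamma_jz^{-d_j}\le\theta_j(q)\le4\gamma_jz^{-d_j}\qquad(q\le q_1).$$
Here $1/L\le\gamma_j\le L$, and the integer $d_j$ is nonnegative because $\theta_j\ge1$.

Call $j$ *deep* if $j\notin U_0$ or $\gamma_jz_*^{-d_j}\ge2n$. Let $U$ be the set of the other states. For $j\in U$, the choice of $z_*$ forces $d_j\le r$. Also,
$$\theta_j(q)\le\max(4L,\ 8nz_*/z)\le n/M\qquad(j\in U,\ q_2\le q\le q_1). \tag{2.6}$$

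Let $\tau'\le\tau$ be the exit time from $U$, and put $G(q)=E_q\tau'$. Let $H(q)$ be the probability that the exit is at a deep state. If the starting state is deep, then $G=0$ and $H=1$. We need four facts.

(a) For every $q$, we have $T\le nH+\min(n,G)$. This is immediate from the definitions.

(b) For $q\le q_*$, we have $T\ge nH/2$. Indeed, once a deep state is reached, either the arm is never discarded or the number of visits to that state is geometric with mean at least $n$.

(c) For $q_2\le q\le q_1$, we have $T\ge G/2$. By (2.6), the mean exit time from any state of $U$ is at most $n$. Hence $G\le E_q\min(\tau',n)+nP_q(\tau'>n)\le2T$.

(d) For $q\le q'\le q_1$, we have $H(q)\le2H(q')$ and $q^rG(q)\le Cq'^rG(q')$. This is (2.5), because $H\le1$ and $G\le\sum_{j\in U}\theta_j=O(z^{-r})$ as $z\to0$.

Suppose that $E[qT]\le\varepsilon q_*E[T]$ for a small constant $\varepsilon$. Then $E[T;q>q_*/2]\le2\varepsilon E[T]$. By (d) and (b),
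$$E[nH;\,q\le q_*/2]\le CE[nH;\,q_*/2<q\le q_*]\le C\varepsilon E[T].$$
Put $A=q_*^rG(q_*)$. If $\varepsilon$ is small enough, (a), (d) and (2.1) give
$$E[T]\le CE\min(n,Aq^{-r})\le Cn(A/n)^{b/r}.$$
On the other hand, (c), (d) and $E[qT]\ge E[q]$ give
$$E[qT]\ge c(1+AI)\ge c(AI)^{b/r},\qquad I=\int_{q_2}^{q_1}q^{\delta-1}\,dq.$$
Dividing, we find $nE[qT]/E[T]\ge c(nI)^{b/r}$. If the supposition fails, this ratio exceeds $\varepsilon nq_*$. By Lemma 1,
$$D_n(M)\ge c\min\{nq_*,\ (nI)^{b/r}\}.$$
Now $nq_*=n^{(r-\mu)/(r+1)+o(1)}$. Moreover $I\asymp\log n$ if $\delta=0$, and $I=n^{-\delta\mu+o(1)}$ if $\delta>0$. The lower bounds in (ii) and (iii) follow.

*Upper bounds.* The arm in use goes through repeated *attempts*. An attempt begins with up to $r-1$ plays and ends at once if one of them is a success. If all $r-1$ fail, a window of length $W$ follows, and a failure in the window raises an *alarm*. After an alarm the arm is examined in one of three ways.

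- (A) It is discarded.
- (B) It undergoes a $(W,\ell)$-comparison and is discarded if the verdict is bad.
- (C) It undergoes a draw of order $\ell'$ and is discarded if the draw is won. Otherwise it is treated as in (B).

An arm that survives returns to its attempts. Let $\pi(q)$ be the probability that an examination discards the arm.

Since $r\ge2$, an attempt has at most $rq$ expected failures. It raises an alarm with probability $q^{r-1}(1-p^W)\le Wq^r$. The total number of attempts on an arm is geometric. Together with (2.4), these facts give
$$T\ge\frac12\min\left\{n,\frac1{Wq^r\pi}\right\},\qquad qT\le\min\left\{nq,\ \frac C\pi\left(q^{2-r}+\frac{q^{1-r}}W\right)\right\}. \tag{2.7}$$
Observe that $E[q^{2-r}]<\infty$. Also, $E[q^{1-r};q>y]$ is $O(\log(1/y))$ as $y\to0$ if $\delta=0$, and is bounded if $\delta>0$.

In (A) and (B) take $W=\lceil\varepsilon\log n\rceil$ with $\varepsilon>0$ small and fixed. For (ii), use (A), which has $r-1+W\le M$ states, and put $y=(nW)^{-1/r}$. By (2.7), $T\ge n/2$ for $q\le y$, and $E[qT]\le C$. Then (2.2) gives $D_n(M)\le C(n\log n)^{b/(b+1)}$.

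Strategy (B) has $r-1+2W+3\ell$ states. Let $\ell=O(\log n)$ and $y=(nW^23^\ell)^{-1/(r+1)}$. Since $\pi=Y/(1+Y)$, (2.3) and (2.7) show that $T\ge cn$ for $q\le y$. For $q>y$ they give
$$qT\le C\{q^{2-r}+q^{1-r}/W+nq(y/q)^{r+1}\}.$$
Thus $E[qT]\le C(1+ny^{b+1})$ by (2.1), and so
$$D_n(M)\le C(y^{-b}+ny) \tag{2.8}$$
whenever (B) has at most $M$ states.

For (i), choose $\ell$ with $W^23^\ell\asymp n^{\mu^*}$. There are at most $M$ states if $\varepsilon$ is small, and $y\asymp n^{-1/(b+1)}$. So (2.8) proves (i).

For (iii), fix $0<\mu'<\mu$. Choosing $3^\ell\asymp n^{\mu'}$ and $\varepsilon$ small in (2.8) gives
$$D_n(M)\le n^{(r-\mu')/(r+1)+o(1)}.$$
To obtain the other exponent, use (C) with
$$W=1,\qquad K=3^{\ell'}\asymp n^{\delta\mu'},\qquad3^\ell\asymp n^{(1-\delta)\mu'}.$$
This needs $3\mu'\log_3n+O(1)\le M$ states. Put $v=n^{-\mu'}$. By (2.3), $\pi\asymp1/K$ for $q\le v$, and $1/\pi\le1+3^{-\ell}/q$ for all $q$. Since $0<\delta<1$, (2.7) gives
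$$E[qT]\le C(Kv^\delta+1+3^{-\ell}v^{\delta-1})\le C.$$
Let $y=(K/n)^{1/r}$. Then $y\le v$ because $(b+1)\mu'<1$, so $T\ge cn$ for $q\le y$. By (2.2), $D_n(M)\le Cn^{b(1-\delta\mu')/r}$. Letting $\mu'\uparrow\mu$ completes the proof. ∎

For $b<1$ a different obstacle dominates: when $Mq$ is small, a single run tells the automaton very little about $q$. Let $N$ be the number of failures of an arm after which it is kept.

**LEMMA 3.** *For any $M$-state strategy and starting state, and for $q\le q'$ and $j=1,2,\dots$,*
$$P_{q'}(N\ge j)\ge(1-q')^{Mj}P_q(N\ge j). \tag{2.9}$$
*Moreover,*
$$\tfrac12E_q\min(N,nq)-\tfrac12\le qT(q)\le2E_q\min(N,nq)+2. \tag{2.10}$$

**PROOF.** Follow the success edges from any state. The path visits at most $M$ distinct states $i_0,i_1,\dots$, and then either discards the arm or closes a cycle, of length $d$ say. The probability that the next failure occurs in state $i_l$ is $qp^l$ if $i_l$ is not on a cycle. It is $p^l/(1+p+\dots+p^{d-1})$ if $i_l$ is on the cycle. Replacing $q$ by $q'$ multiplies either expression by at least $(1-q')^M$. Multiplying over $j$ successive failures and summing over the possible states gives (2.9).

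Let $S$ be the number of failures among the first $n$ outcomes of the arm, whether or not they are observed. The number of failures in the first $\min(\tau,n)$ plays lies between $\min(N,S)$ and $\min(N+1,S)$. We have $\operatorname{Var}S\le nq$, and $(x-t)^+\le x^2/(4t)$ for $t>0$. Hence $E_q(S-2nq)^+\le1/4$ and $E_q(nq/2-S)^+\le1/2$, which gives (2.10). ∎

Define
$$\psi_n=\begin{cases}\log n,&b\ge1,\\ n^{(1-b)/(1+b)},&0<b<1.\end{cases}$$

**THEOREM 2.** *Let $0<b<1$. Uniformly in $n\ge2$ and $M\ge2$,*
$$D_n(M)\asymp n^{b/(b+1)}+\begin{cases}n^bM^{-b^2/(1-b)},&0<b<1/2,\\ \sqrt{n/M},&1/2\le b<1.\end{cases}$$

**PROOF.** The second term equals the first at $M=\psi_n$. By monotonicity and (1.1), it suffices to show that $D_n(M)$ has the order of the second term when $2\le M\le\psi_n$.

*Lower bound.* Fix a table and a starting state. Put
$$q_0=(nM)^{-1/2},\qquad x_0=nq_0=\frac1{Mq_0}=\sqrt{n/M},\qquad X=\min(N+1,x_0).$$
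Then $1\le X\le x_0$. For $q\le q_0$, apply (2.9) to the pair $q,q_0$ with $j\le2x_0$. The factor in (2.9) is at least $e^{-4}$. With (2.10) and $T\le n$, this gives $qT\le CE_{q_0}\min(X,nq)$. By (2.1),
$$E[T;\,q\le q_0]\le Cn^{1-b}E_{q_0}X^b. \tag{2.11}$$

For $q_0\le q\le1/2$ we have
$$1+qT\ge cE_{q_0}\min\{X,1/(Mq)\}.$$
This is trivial if $Mq>1$. Otherwise it follows from (2.10) and from (2.9) for the pair $q_0,q$ with $j\le2/(Mq)$. Integrate this inequality against the prior. For each value of $X$ with $MX\ge4$, keep only the range $1/(MX)\le q\le2/(MX)$. For the other values, $M^{-b}X^{1-b}$ is bounded. Since $E[qT]\ge E[q]$, we obtain
$$E[qT]\ge cE_{q_0}(1+M^{-b}X^{1-b}). \tag{2.12}$$

Either $E[qT]/E[T]\ge q_0/2$, or $E[T]\le2E[T;q\le q_0]$. Lemma 1, (2.11) and (2.12) therefore give
$$D_n(M)\ge c\min\left\{x_0,\ \min_{1\le x\le x_0}(n/x)^b(1+M^{-b}x^{1-b})\right\}.$$
If $b\ge1/2$, the inner minimum is at least $n^bM^{-b}x_0^{1-2b}=x_0$. If $b<1/2$, the inequality $1+u\ge u^{b/(1-b)}$ shows that it is at least $n^bM^{-b^2/(1-b)}$. This last quantity is at most $x_0$ because $M\le\psi_n$.

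*Upper bound.* We use rules that decide at the end of each run, from the length of that run alone, whether to discard the arm. Let $\pi(q)$ be the probability that a run leads to a discard. Then $qT\le1/\pi$. Treating the first run separately from the later ones gives
$$P_q(\tau\le t)\le\min(\pi,tq)+\pi tq\le\sqrt{\pi tq}+\pi tq.$$
Hence $T\ge c\min\{n,1/(q\pi)\}$.

For $b\ge1/2$, put $W=M-1$ and discard the arm after a run with fewer than $W$ successes. This uses $M$ states, and $\pi=1-p^W$. With $y=(nW)^{-1/2}$, we have $T\ge cn$ for $q\le y$. Also,
$$E[qT]\le E\min\{nq,1+1/(Wq)\}\le C(1+ny^{b+1})\le Cny^{b+1},$$
because $W\le\psi_n$. By (2.2), $D_n(M)\le Cny\le C\sqrt{n/M}$.

For $b<1/2$, put $W=\lfloor M/2\rfloor$ and $K=\lceil W^{b/(1-b)}\rceil\le W$. Discard the arm after a run whose number of successes is less than $W$ or is congruent to $W$ modulo $K$. This uses $W+K\le M$ states, and
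$$\max(1-p^W,1/K)\le\pi=1-p^W+\frac{qp^W}{1-p^K}\le(W+1)q+\frac1K.$$
Since $WK^2\le4n$, we have $T\ge cn$ for $q\le K/n$. By (2.1),
$$E[qT]\le E\min\{K,1+1/(Wq)\}\le1+CK(KW)^{-b}\le C.$$
Thus (2.2) gives $D_n(M)\le C(n/K)^b$, as required. ∎

We now turn to the exact constant in (1.1). To attain it, a strategy must keep arms with $q$ below $\zeta$ and soon discard those with $q$ above $\zeta$. The next lemma shows that $O(\psi_n)$ states cannot do both.

**LEMMA 4.** *Let $b>0$ and fix $\Lambda>0$. There is $c>0$ such that the following holds for large $n$, for every strategy with $M\le\Lambda\psi_n$ states and every starting state. If $T(q)>n/2$ for some $q\in[\zeta/4,\zeta/2]$, then $T(q')\ge cn$ for all $q'\in[2\zeta,3\zeta]$.*

**PROOF.** First let $b<1$. Since $nq\to\infty$, (2.10) gives $E_q\min(N,nq)\ge nq/5$. Since $Mn\zeta^2$ is bounded, (2.9) gives $E_{q'}\min(N,nq')\ge cnq$. Applying (2.10) at $q'$ finishes this case.

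Now let $b\ge1$. Before each play, send the chain to a new absorbing vertex $\infty$ with probability $s/(1+s)$. The probability of ending there is
$$g(q,s)=1-E_q(1+s)^{-\tau}.$$
Each state now has three edges, with probabilities proportional to $p$, $q$ and $s$. Use these three numbers as weights. By the matrix-forest theorem, $g=B/Z$. Here $Z$ is the total weight of the at most $3^M$ forests on all the states, and $B$ is the weight of those in which the starting state leads to $\infty$.

Put $s=1/n$, $\xi=q'/q\le12$ and $s'=\xi^{b+1}s$. Give a forest with $j$ failure edges and $l$ edges to $\infty$ the exponent $w=j+(b+1)l$. Since $M\zeta\to0$, passing from $(q,s)$ to $(q',s')$ multiplies its weight by a factor between $\xi^w/2$ and $\xi^w$. Its weight at $(q',s')$ lies between $C^{-M}\zeta^w$ and $C^M\zeta^w$.

Let $w_0$ be the least exponent of a forest. Because $M=O(\log n)$, there is a constant $\kappa$ with $(3C^2)^M\zeta^\kappa\le1$. Forests with $w>w_0+\kappa$ then carry at most half of $Z(q',s')$. It follows that
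$$Z(q',s')\le2\xi^{w_0+\kappa}Z(q,s),\qquad B(q',s')\ge\tfrac12\xi^{w_0}B(q,s).$$
Hence $g(q',s')\ge cg(q,s)$. Finally, $g(q,s)\ge T(q)/(2n)$ and $g(q',s')\le\xi^{b+1}T(q')/n$. ∎

**THEOREM 3.** *For all $a,b>0$ and every sequence $M_n$ of positive integers,*
$$D_n(M_n)/\rho_n\to1\quad\text{if and only if}\quad M_n/\psi_n\to\infty.$$

**PROOF.** *Sufficiency.* Fix an integer $h>b+1$ and a number $\Lambda\ge1$. Since $\psi_n\zeta\to0$, for large $n$ there is a positive integer $\ell$ with
$$\Lambda\psi_n\le3^{-\ell}/\zeta<3\Lambda\psi_n.$$
Put $W=\lceil3^{-\ell}/\zeta\rceil$. Then $\ell=O(\log n)$ and $(W+\ell)\zeta\to0$. By (2.3), $Y(q)\ge q/\zeta$, and $Y(\zeta x)\to x$ for each $x>0$.

Test each new arm as follows. Begin with a window of length $W$, and discard the arm if it fails there. Otherwise repeat $(W,\ell)$-comparisons until one verdict has occurred $h$ more times than the other. If that verdict is bad, discard the arm. If it is good, keep the arm for all remaining trials. The number of states is
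$$W+(2h-1)(W+3\ell)+1=O(\psi_n),$$
which is eventually at most $M_n$.

By the gambler's ruin formula, the arm is accepted with probability $\alpha(q)=p^W/(1+Y^h)$. The expected number of comparisons is bounded in terms of $h$ alone. So by (2.4), the expected number $f_n$ of failures in one test satisfies
$$f_n\le1+C_hE\left[p^W+\frac1{W\max(q,\zeta)}\right]\le1+\frac{C_h'}\Lambda+o(1).$$
Here we used $E[1/\max(q,\zeta)]=O(\psi_n)$, and the constants do not depend on $\Lambda$.

By Wald's identity, the tests produce at most $f_n/E[\alpha]$ expected failures in all. The accepted arm then produces at most $nE[q\alpha]/E[\alpha]$. Dominated convergence gives
$$\rho_nE[\alpha]\to b(b+1)\int_0^\infty\frac{x^{b-1}}{1+x^h}\,dx=:u_h,$$
$$nE[q\alpha]\to b(b+1)\int_0^\infty\frac{x^{b}}{1+x^h}\,dx=:v_h.$$
Therefore $\limsup D_n(M_n)/\rho_n\le(1+C_h'/\Lambda+v_h)/u_h$. Let $\Lambda\to\infty$ and then $h\to\infty$. Since $u_h\to b+1$ and $v_h\to b$, the bound tends to 1.

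*Necessity.* Suppose that $M_n\le\Lambda\psi_n$ along a subsequence, and take an optimal $M_n$-state strategy. Put
$$\Delta(i,m)=E[(q-\zeta)T_i(m,q)].$$
Then $D_n(M_n)-\rho_n$ is the expected sum of $\Delta(i,m)$ over the arms used, where $i$ is the state and $m$ is the number of trials left when the arm begins. We claim that $\Delta(i,m)\ge c>0$ for large $n$, uniformly in $i$ and $1\le m\le n$. Write $\Delta=\Delta_1+\Delta_2$ for the contributions of $q\le3\zeta$ and $q>3\zeta$.

If $T_i(m,q)>n/2$ somewhere on $[\zeta/4,\zeta/2]$, then $m>n/2$, and Lemma 4 gives $T_i(m,q')\ge T(q')/2\ge cn$ on $[2\zeta,3\zeta]$. Otherwise $T_i(m,q)\le n/2$ throughout $[\zeta/4,\zeta/2]$. In either case the trivial bound $\Delta_1\ge-nE(\zeta-q)^+$ improves by a constant $\eta>0$, so that
$$\Delta_1\ge-1+\eta-o(1).$$

Fix $t$ with $E[p^t]<\eta/2$. Suppose that $m\ge t$ and that the arm is kept through $t$ initial successes. Then $qT_i(m,q)\ge1-p^t$, so $\Delta_2\ge1-\eta/2-o(1)$ and $\Delta\ge\eta/2-o(1)$. In the remaining case $T_i(m,q)\le t+ntq$. Then $\Delta_1\ge-o(1)$, while $\Delta_2\ge E[q]-o(1)$. This proves the claim.

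We may assume that $D_n(M_n)\le2\rho_n$. The expected number of trials on arms with $q>4\zeta$ is then at most $n/2$. If $\nu$ is the expected number of arms used, it follows that $n/2\le n\nu P(q\le4\zeta)$. Hence $\nu\ge c\zeta^{-b}\ge c\rho_n$. By the claim, $D_n(M_n)\ge(1+c)\rho_n$ for large $n$ along the subsequence. ∎

## 3. Numerical values and discussion

Table 1 evaluates Theorem 1 for several values of $b$. The entries do not depend on $a$. They are asymptotic values computed from the formulas, not simulations. The rows $b=1,2,3$ cover seven of the eight priors tabulated by Lin and Shiau (2000).

Table 1. States needed for the optimal order, and the best order with half that number.

| $b$ | Optimal order | Order of states in the non-recalling $m$-run strategy | Threshold $3\mu^*\log_3n$ | Order of $D_n$ at half the threshold |
|---|---|---|---|---|
| $1$ | $n^{1/2}$ | $n^{1/2}$ | $1.365\ln n$ | $(n\ln n)^{1/2}$ |
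| $3/2$ | $n^{3/5}$ | $n^{2/5}$ | $0.546\ln n$ | $n^{19/30+o(1)}$ |
| $2$ | $n^{2/3}$ | $n^{1/3}$ | $0.910\ln n$ | $(n\ln n)^{2/3}$ |
| $5/2$ | $n^{5/7}$ | $n^{2/7}$ | $0.390\ln n$ | $n^{41/56+o(1)}$ |
| $3$ | $n^{3/4}$ | $n^{1/4}$ | $0.683\ln n$ | $(n\ln n)^{3/4}$ |

The threshold is not monotone in $b$. Its coefficient falls to zero as $b$ increases to an integer $j\ge2$, and it jumps back up at $j$. In terms of bits, Theorem 3 says that asymptotic optimality takes $(1+o(1))\log_2\log n$ bits when $b\ge1$, and $\left(\frac{1-b}{1+b}+o(1)\right)\log_2n$ bits when $b<1$.

The eighth prior of Lin and Shiau is $beta(1/2,1/2)$, for which Theorem 2 gives $D_n(M)\asymp n^{1/3}+\sqrt{n/M}$. Their Theorem 3 shows that the 1-failure strategy has order $n^b$ expected failures when $b<1$. By Theorem 2 above, no deterministic non-recalling strategy with a bounded number of states improves this order when $b\le1/2$. When $1/2<b<1$, two states already reduce it to $\sqrt n$.

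Theorem 1 leaves open the behavior at $\mu=\mu^*$ and the factor $n^{o(1)}$ in part (iii). The lower bounds concern the $M$-state strategies of Section 2. They make no claim about strategies that randomize, store several arms or read an external clock.
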